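\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\p}{\partial}
\newcommand{\bbox}{\hfill$\Box$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}
\title{A short proof of controllability for a planar double inverted pendulum on a cart}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We give a short, self-contained proof of Caiado's theorem that the angles and angular velocities of her frictionless model of a double pendulum on a cart can be steered between any two values by one unrestricted scalar control, the final time being free. The proof needs one explicit Lie bracket, no case distinctions and no orbit theorem. It covers all positive masses and lengths, including those excluded in the original statement.
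\end{abstract}
\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Pendulums on a cart are standard test cases in nonlinear control. Swing-up of a single pendulum has been studied by energy methods \cite{AstFur} and as a time-optimal problem \cite{MaBrPi}. For chains of pendulums, Lee, Leok and McClamroch \cite{LeLeMc} examined controllability of the linearized equations at the equilibria. Caiado \cite{Caiado} obtained global controllability for a nonlinear model of the double pendulum, apart from some exceptional values of the parameters. Hers is the only proof of this result that we know.

That proof rests on the principle of Lobry and Bonnard \cite{Lobry,Bonnard} that a bracket-generating system with recurrent drift is controllable; see \cite{Hairer} for a probabilistic approach to the principle and \cite{HuRoKn} for a related study of a two-link manipulator. The laborious part is the bracket condition. In \cite{Caiado} four vector fields are chosen which become dependent on two sets, one of them involving the velocities. It is argued that orbits leave each of these sets and their intersection, with some computations omitted, and the Hermann--Nagano theorem is then used in a discussion of four cases.

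Our aim is a simpler proof. We compute brackets in momentum coordinates, where the control field $h$ is constant. If $f$ is the drift, $W=[h,[h,f]]$ can then be read off the equations, already factored. Up to scalings, Caiado's four fields are $f$, $h$, $[h,f]$ and $W$. We replace $f$ by $[W,f]$, a type of bracket familiar from the work of Lewis and Murray \cite{LewMur} on mechanical systems. The new fields are independent except at finitely many values of the angle between the rods. As in \cite{Caiado}, we treat the degenerate set by differentiating its equations, but this now takes a few lines and imposes no condition on the parameters. Controllability follows by a connectedness argument, without the Hermann--Nagano theorem or the theory of compatible vector fields.

Section \ref{sec:model} sets up the model. Section \ref{sec:classical} contains the two general facts that we need, with their proofs. Controllability is proved in Section \ref{sec:main}, where the bracket-generating property is also recovered. The last section, on which nothing else depends, comments on bounded controls and on the form of the forcing term.

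%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Double inverted pendulum on a cart}\label{sec:model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Two point masses $m_1,m_2>0$ are carried by linked massless rods of lengths $r_1,r_2>0$. They move without friction in a vertical plane under gravity $g>0$. Let $\theta=(\theta_1,\theta_2)\in\T^2=(\R/2\pi\mathbb{Z})^2$ be the angles of the rods with the upward vertical, and put
\[
\omega=\dot\theta,\qquad \phi=\theta_1-\theta_2,\qquad \mu=m_2r_1r_2 .
\]
The Lagrangian is $L=\frac12\omega^TA\omega-U$, where
\[
A=\begin{pmatrix}(m_1+m_2)r_1^2&\mu\cos\phi\\ \mu\cos\phi&m_2r_2^2\end{pmatrix},
\qquad U=g\,[(m_1+m_2)r_1\cos\theta_1+m_2r_2\cos\theta_2].
\]
The matrix $A$ is positive definite, with $\det A=\mu\Delta$ and $\Delta=r_1r_2(m_1+m_2\sin^2\phi)$. The system studied in \cite{Caiado} is
\begin{equation}\label{eq:lagrange}
\frac{\p L}{\p\theta_i}-\frac{d}{dt}\frac{\p L}{\p\dot\theta_i}=m_i\,u(t),\qquad i\in\{1,2\},\quad u(t)\in\R .
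\end{equation}
Its state space is $M=\T^2\times\R^2$; the position and velocity of the cart are not part of the state.

We use the coordinates $z=(\theta,p)$ on $M$, where $p=A\omega$, and regard $\omega=A^{-1}p$ as a function of $z$. Then \eqref{eq:lagrange} reads
\begin{equation}\label{eq:system}
\dot z=f(z)+u(t)\,h,
\end{equation}
with
\begin{equation}\label{eq:fields}
f=\begin{pmatrix}\omega_1\\ \omega_2\\
-\mu\,\omega_1\omega_2\sin\phi+(m_1+m_2)gr_1\sin\theta_1\\
\mu\,\omega_1\omega_2\sin\phi+m_2gr_2\sin\theta_2\end{pmatrix},
\qquad
h=\begin{pmatrix}0\\0\\-m_1\\-m_2\end{pmatrix}.
\end{equation}
In the coordinates $(\theta,\omega)$, the fields $f$ and $\mu h$ are those displayed in \cite[(3), (4)]{Caiado}. The constant $\mu$ only rescales $u$.

We write $XF$ for the derivative of a function $F$ along a vector field $X$, and $[X,Y]=XY-YX$. Two formulas will be used. The first is
\begin{equation}\label{eq:b}
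b:=h\omega=-A^{-1}\begin{pmatrix}m_1\\m_2\end{pmatrix}
=\frac{m_2}{\mu\Delta}\begin{pmatrix}r_2\,[m_2r_1\cos\phi-m_1r_2]\\ r_1\,[m_1r_2\cos\phi-(m_1+m_2)r_1]\end{pmatrix}.
\end{equation}
Thus $b=(b_1,b_2)^T$ depends only on $\phi$ and is never zero, and each $b_i$ vanishes for at most two values of $\phi$ modulo $2\pi$. The second formula describes the free motion at an instant when the rods are aligned:
\begin{equation}\label{eq:aligned}
f\omega_1=\frac{g}{r_1}\sin\theta_1,\qquad f\omega_2=0\qquad\text{wherever }\sin\phi=0 .
\end{equation}
Indeed, at such points $fA=0$ and $\sin\theta_2=\cos\phi\sin\theta_1$. So $A\,(f\omega)=fp$, and by \eqref{eq:fields} this vector is $(g/r_1)\sin\theta_1$ times the first column of $A$.

The drift $f$ is the Hamiltonian field of the energy $H=\frac12p^TA^{-1}p+U$, whose sublevel sets are compact. Its flow preserves $H$ and the volume $d\theta\,dp$. For constant $u$, along \eqref{eq:system} we have
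\[
|\dot H|=|u(m_1\omega_1+m_2\omega_2)|\le K(1+H-\min H)
\]
with $K$ constant, so $f+uh$ is complete. The constant field $h$ is complete too.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two classical results from geometric control theory}\label{sec:classical}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $X,Y$ be smooth complete vector fields on a manifold $V$, and let $e^{tX}$ denote the flow of $X$. A set $S\subset V$ is \emph{forward invariant} for $X$ if $e^{tX}S\subset S$ for all $t\ge0$. Submanifolds are understood to be embedded and nonempty, but not necessarily closed; a point is a submanifold of dimension zero.

We call the pair $X,Y$ \emph{unconfined} if there is no submanifold of dimension less than $\dim V$ to which both fields are everywhere tangent. This property depends only on the real linear span of $X$ and $Y$.

The first result is proved by Krener's argument \cite{Krener}; see also \cite[Chapter 8]{AgrSach}.

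\begin{proposition}\label{prop:interior}
If the pair $X,Y$ is unconfined, every nonempty set $S$ that is forward invariant for $X$ and $Y$ has an interior point.
\end{proposition}

\begin{pf}
Choose a submanifold $N\subset S$ of the largest possible dimension $d$. Suppose that $X$ is not tangent to $N$ at $q$. Then $(t,x)\mapsto e^{tX}x$ embeds a neighbourhood of $(0,q)$ in $\R\times N$ into $V$. The image of the part where $t>0$ is a submanifold of dimension $d+1$ contained in $S$, which is impossible. Hence $X$, and likewise $Y$, is tangent to $N$. So $d=\dim V$ and $N$ is open.\bbox
\end{pf}

The second result is a form of Poincar\'e recurrence.

\begin{proposition}\label{prop:recurrence}
Suppose that the flow of $X$ preserves a volume form and a continuous function $H$ with compact sublevel sets. If $G$ is open and forward invariant for $X$, then $e^{tX}\overline G=\overline G$ for all $t\in\R$.
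\end{proposition}

\begin{pf}
It suffices to consider $t>0$. The open set $G_c=G\cap\{H<c\}$ has finite volume. Its subset $e^{tX}G_c$ has the same volume and is therefore dense in it. As $c$ is arbitrary, $e^{tX}G$ is dense in $G$. Now take closures.\bbox
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Controllability analysis}\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The following is the main result of \cite{Caiado}, without the restrictions \cite[(9)]{Caiado} on the ratio $m_1/m_2$.

\begin{theorem}\label{thm:main}
For all $m_1,m_2,r_1,r_2,g>0$, system \eqref{eq:system} is controllable: any $z\in M$ can be steered to any $z'\in M$ in finite time by a piecewise constant real-valued control.
\end{theorem}

\begin{pf}
Lemma \ref{lem:key} below shows that the pair $f,h$ is unconfined. So are the pairs $f,\,f+h$ and $-f,\,-f-h$, which have the same span.

Let $G$ be the interior of the set attainable from $z$, and let $C=\overline G$. The attainable set is forward invariant for every field $f+uh$ with $u$ constant. Hence so are $G$ and $C$, and $G\ne\emptyset$ by Proposition \ref{prop:interior}.

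By Proposition \ref{prop:recurrence}, the flow of $f$ maps $C$ onto itself. The flow of $h$ does so as well: the closed set $C$ is forward invariant for $\varepsilon f\pm h=\varepsilon(f\pm\varepsilon^{-1}h)$ for every $\varepsilon>0$, and hence, letting $\varepsilon\to0$, for $\pm h$. Both flows therefore preserve the boundary of $C$. But the boundary of a closed set has no interior point, so by Proposition \ref{prop:interior} it is empty. Since $M$ is connected, $C=M$.

Finally, the set of states that can be steered to $z'$ contains $z'$ and is forward invariant for $-f$ and $-f-h$. By Proposition \ref{prop:interior} it has an interior point, so it meets the dense set $G$. Through a common point we can pass from $z$ to $z'$.\bbox
\end{pf}

It remains to prove the lemma. If two vector fields are tangent to a submanifold $N$, then so is their bracket, and the derivatives along them of a function constant on $N$ vanish on $N$. We use these two facts repeatedly.

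\begin{lemma}\label{lem:key}
For all $m_1,m_2,r_1,r_2,g>0$, the pair $f,h$ is unconfined.
\end{lemma}

\begin{pf}
Suppose that $f$ and $h$ are tangent to a submanifold $N$ with $\dim N<4$. We may take $N$ connected.

Since $h$ is constant, bracketing with $h$ amounts to differentiating the components of a field along $h$. From \eqref{eq:fields}, $h\omega=b$ and $hb=0$, we get
\[
W=[h,[h,f]]=2\mu\,b_1b_2\sin\phi\;(0,0,-1,1)^T .
\]
For any field of the form $Z=v(\theta)\cdot\p_p$, the $\theta$-component of $[Z,f]$ is $Z\omega=A^{-1}v$. Consequently, where two such fields $Z,Z'$ are independent, so are the four fields $Z,Z',[Z,f],[Z',f]$. Taking $Z=h$ and $Z'=W$ gives four fields tangent to $N$, so $h$ and $W$ must be dependent at every point of $N$. As $(m_1,m_2)$ is not parallel to $(-1,1)$, this means that
\begin{equation}\label{eq:product}
b_1b_2\sin\phi=0\quad\text{on }N.
\end{equation}

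By \eqref{eq:b}, only finitely many values of $\phi$ satisfy \eqref{eq:product}, so $\phi$ is constant on $N$. Differentiating along $f$ and then along $h$, we find that on $N$
\[
\omega_1-\omega_2=0,\qquad b_1-b_2=0 .
\]
Since $b\neq0$, it follows that $b_1=b_2\ne0$, and \eqref{eq:product} gives $\sin\phi=0$. Now \eqref{eq:aligned} yields
\[
0=f(\omega_1-\omega_2)=\frac{g}{r_1}\sin\theta_1\quad\text{on }N,
\]
so $\theta_1$ is constant on $N$ too. Differentiating it along $f$ and then along $h$ gives $\omega_1=0$ and $b_1=0$, a contradiction.\bbox
\end{pf}

The proof of Theorem \ref{thm:main} is now complete. Although it did not require the bracket-generating property \cite[Lemma 1]{Caiado}, that property follows at once. Caiado's family $\F$ consists of $X_1=\Delta f$, $X_2=\mu\Delta h$, $X_3=[X_1,X_2]$ and $X_4=[X_2,X_3]$. Let $\mathrm{Lie}_q(\F)$ be the space of values at $q$ of the Lie algebra that it generates.

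\begin{corollary}\label{cor:BG}
For all $m_1,m_2,r_1,r_2,g>0$ and all $q\in M$, we have $\mathrm{Lie}_q(\F)=T_qM$.
\end{corollary}

\begin{pf}
The Hermann--Nagano theorem \cite{Nagano} states that, for a family $\F$ of analytic fields, every point lies on a submanifold $N$ with $T_xN=\mathrm{Lie}_x(\F)$ for all $x\in N$. Since $\Delta>0$, both $f$ and $h$ are tangent to $N$. By Lemma \ref{lem:key}, $\dim N=4$.\bbox
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The proof of Theorem \ref{thm:main} also applies to forward motion along $f$, $h$ and $-h$, using the pairs $f,h$ and $-f,h$ in Proposition \ref{prop:interior}. These fields have the same oriented trajectories as $X_1$, $X_2$ and $-X_2$. So when both signs of the control field are allowed, as in the proof of \cite[Theorem 3]{Caiado}, the attainable sets and the orbits of $\F$ all equal $M$.

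Large controls were used only to show that the flow of $h$ preserves $C$. For a fixed $\delta>0$, this also follows from Proposition \ref{prop:recurrence} and the Lie--Trotter product formula
\[
e^{\pm t\delta h}q=\lim_{n\to\infty}\bigl(e^{-tf/n}\circ e^{t(f\pm\delta h)/n}\bigr)^nq,\qquad t\ge0,\quad q\in M .
\]
Replacing $f+h$ by $f+\delta h$ in the rest of the proof, we see that controls with values in $\{-\delta,0,\delta\}$ suffice.

Finally, we have kept the forcing term of \cite{Caiado}, so as to prove the theorem stated there. If $u$ is literally the horizontal acceleration of the pivot, the inertial forces add $u\,y(\theta)$ to the potential energy, where
\[
y=(m_1+m_2)r_1\sin\theta_1+m_2r_2\sin\theta_2 .
\]
The control field is then $\tilde h=-\nabla y\cdot\p_p$ instead of $h$. The method covers this model as well, on the same state space $M$.

\begin{proposition}
For all $m_1,m_2,r_1,r_2,g>0$, Theorem \ref{thm:main} holds with $\tilde h$ in place of $h$.
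\end{proposition}

\begin{pf}
The flow of $\tilde h$ translates each fibre, and $f+u\tilde h$ is complete by the same energy estimate as before. So only Lemma \ref{lem:key} has to be replaced. Suppose that $f$ and $\tilde h$ are tangent to $N$, with $\dim N<4$. Put $\tilde b=\tilde h\omega=-A^{-1}\nabla y$ and $k=\nabla y^TA^{-1}\nabla y$.

The fields $f$ and $\tilde h$ have Hamiltonians $H$ and $y$, and $\tilde h(\tilde hH)=k$. Hence $[\tilde h,[\tilde h,f]]=-\nabla k\cdot\p_p$. As in Lemma \ref{lem:key}, the analytic function $D(\theta)=\det(\nabla y,\nabla k)$ vanishes on $N$. It is not identically zero on $\T^2$: along a level curve of $y$ issuing from the saddle point $(\pi/2,-\pi/2)$, the function $k$ starts at zero and becomes positive. By analyticity, some partial derivative $F$ of $D$, possibly of order zero, vanishes on $N$ while $\nabla F$ does not vanish identically on $N$. Shrink $N$ so that it is connected and $\nabla F\ne0$ on it.

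Differentiating $F$ along $f$, and the result along $\tilde h$ and along $f$, we obtain on $N$
\[
\nabla F\cdot\omega=0,\qquad \nabla F\cdot\tilde b=0,\qquad Q(\omega)=\nabla F\cdot A^{-1}\nabla U,
\]
where $Q$ is a quadratic form with coefficients depending on $\theta$. Differentiating the last identity twice along $\tilde h$ gives $Q(\tilde b)=0$. At points of $N$ where $\nabla y\neq0$, the vector $\tilde b$ spans the line orthogonal to $\nabla F$. There $\omega$ is a multiple of $\tilde b$, so $Q(\omega)=0$, and so $A^{-1}\nabla U$ is a multiple of $\tilde b$. Thus, at every point of $N$,
\[
0=\det(\nabla y,\nabla U)=g\mu(m_1+m_2)\sin\phi .
\]
It follows that $\omega_1-\omega_2=0$ on $N$. Where $\sin\phi=0$, the vector $\nabla y$ is $(\cos\theta_1)/r_1$ times the first column of $A$. Together with \eqref{eq:aligned}, this shows that the derivatives of $\omega_1-\omega_2$ along $f$ and $\tilde h$ are $(g\sin\theta_1)/r_1$ and $-(\cos\theta_1)/r_1$. They cannot both vanish.\bbox
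\end{pf}

\end{document}
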